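\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\title{\bf Dividing Wind:\\ The Limits of Collusion under Correlated Production Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kakhbod, Ozdaglar and Schneider showed, in a two-state model with linear demand, that two wind producers can always agree to collude. We study how far this extends. Producers have finitely many privately known capacity levels and can conceal wind but not overstate it. They may make side payments, and they fall back on a given pure Cournot equilibrium. If capacities are affiliated with full support, any number of producers can earn the monopoly profit. Under general dependence a duopoly can fail to do so, with three wind states for smooth strictly concave demand and with six for linear demand. Our main result is a tight bound on this failure. For every joint distribution and every nonincreasing demand, two producers can secure half of the monopoly profit. One half is best possible: with inelastic demand and a price cap, there are equilibria that earn barely more than half and that no agreement improves at all. When prices are nonnegative, any number of producers can secure one sixth.
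\end{abstract}

\newpage

\section{Introduction}

Wind supplies a growing part of the world's electricity. The energy available to a wind farm changes from hour to hour and is best known to its owner, who can present a deliberate cut in output as a lack of wind. This complicates the work of a regulator. It also complicates the work of a cartel, which must set quotas and side payments using the reports of its members.

\citet{KOS}, henceforth KOS, model wind producers as Cournot competitors with private and correlated production constraints. One of their findings is that private information does not obstruct collusion. In the absence of penalties, some side payment makes a collusive contract both truthful and acceptable to every type. Their result concerns two producers, two wind states, linear demand and a particular family of nonnegatively correlated distributions. This leaves two questions. \emph{Can wind producers always reach the monopoly profit? If not, how much of it can they lose?}

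We keep the incentive and participation constraints of KOS and allow arbitrary joint distributions on finitely many wind states. A producer may understate its availability but may not overstate it. Every type must expect at least its profit in a given pure Cournot equilibrium. The cartel receives no subsidy. We call collusion \emph{efficient} when it earns the monopoly profit, so the word refers to the producers' interests only.

We first locate the boundary of the KOS result. Efficient collusion is possible for any number of producers and states when availability is affiliated and has full support. It is also possible in every two-state duopoly with smooth, decreasing, concave demand. With three states it fails on an open set of distributions, for every such demand that is strictly concave. For suitable concave demands, the cartel captures an arbitrarily small fraction of the potential gain. With six states it fails for linear demand. In all of these counterexamples the Cournot equilibrium is unique.

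Next, we find the exact worst case for a duopoly. For every nonincreasing demand and every joint distribution, some agreement earns at least half of the monopoly profit. The constant cannot be raised. With inelastic demand and a price cap, we construct equilibria in which almost half of the monopoly profit is lost to oversupply, and no agreement recovers any of that loss. These markets have other equilibria, and their demand is not globally concave because prices stop at zero.

Finally, we consider $n$ producers. They can always secure $1/n$ of the monopoly profit and, if prices are nonnegative, at least $1/6$. For every $n$ there is also an equilibrium with inelastic demand that falls short of monopoly and cannot be improved. We do not determine the exact constant for $n\ge3$.

\subsection{Literature Review}

The closest result is Proposition 10 in the arXiv version of KOS, described above. We know of no other result on the feasibility of a cartel whose members privately observe correlated capacities. \citet{Richter} and \citet{FL} study competition with private capacities. \citet{Roberts}, \citet{CP} and \citet{KV} study cartels with private costs. As in \citet{CP}, our cartel is a mechanism whose outside option is noncooperative play. One-sided misreporting is a form of the partial verification of \citet{GL}.

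Correlation usually helps a mechanism designer, because one agent's report can be tested against the others \citep{CM}. \citet{KS} show that, with ex post budget balance, this approach also needs an identifiability condition, which is generic when there are at least three agents. Our examples exploit failures of identifiability: different producers' lies lead to the same distribution of reports. In the present model independent capacities always permit efficient collusion, so dependence is the source of the loss. Our contribution is to measure that loss.

Tight comparisons of second best and first best were recently obtained for gains from trade. \citet{LQRW} prove a ratio of $1/2$ for bilateral trade, and \citet{BCWWX} extend it to multidimensional markets. The latter bound every dual solution through a continuous-time Markov chain, and our proof admits the same reading. Viewing incentive multipliers as flows goes back to \citet{Myerson} and \citet{CDW}. The trade results assume independence across agents and do not apply here. We have correlated agents, a budget constraint at every profile of reports, and outside options generated by a game. Our bound also concerns total profit. No positive fraction of the \emph{gain} over the outside option can be guaranteed in our setting.

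Section \ref{s:model} sets out the model and Section \ref{s:agree} defines collusive agreements. Section \ref{s:pos} gives conditions for efficient collusion, and Section \ref{s:states} gives counterexamples with concave and linear demand. Section \ref{s:half} proves the tight bound. Section \ref{s:many} treats many producers, and Section \ref{s:end} concludes. Proofs not given in the text are in the Appendix.

\section{Benchmark Model}\label{s:model}

There are $n\ge2$ producers with zero production cost. Producer $i$ privately observes its availability $w_i$, which lies in a finite set $W_i\subset[0,\infty)$ with largest element $\bar w_i$. The profile $w$ has distribution $\mu$ on $W=\prod_iW_i$. Every element of each $W_i$ has positive marginal probability.

Inverse demand $P:[0,\infty)\to\mathbb R$ is nonincreasing and left-continuous. Industry revenue at total output $Q$ is $R(Q)=QP(Q)$. The \textbf{monopoly profit} in state $w$ is
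\[
M(w)=\max\Big\{R(Q):0\le Q\le \textstyle\sum_i w_i\Big\}.
\]
It is nonnegative and nondecreasing in each $w_i$. We assume $\E[M]>0$. The following condition describes the demand curves used by KOS. We impose it only where stated.

\begin{Assumption}\label{a:reg}
$P$ is twice continuously differentiable, with $P(0)>0$, $P'<0$ and $P''\le0$.
\end{Assumption}

\section{Equilibrium and Collusive Agreements}\label{s:agree}

Without an agreement, producers choose outputs $q_i(w_i)\in[0,w_i]$ simultaneously. We fix a pure Bayesian Nash equilibrium of this game and write $Q=\sum_iq_i$ and $Q_{-i}=Q-q_i$. Let
\[
\pi_i(w)=q_iP(Q),\qquad V_i(w_i)=\E[\pi_i\mid w_i],\qquad S(w)=M(w)-\sum_i\pi_i(w).
\]
Thus $S\ge0$ is the profit that competition forgoes. The next fact is standard; see \citet{Einy} for related results.

\begin{Lemma}\label{l:unique}
Let $n=2$ and let Assumption \ref{a:reg} hold. Then the equilibrium exists, is unique, and is continuous in $\mu$.
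\end{Lemma}

A cartel collects reports, assigns enforceable quotas no larger than the reports, and divides the revenue. It may waste revenue. Because production is costless, a member's payoff depends only on the reports. An \textbf{agreement} is therefore a list of functions $u_i:W\to\mathbb R$ such that
\begin{align}
\textstyle\sum_iu_i(w)&\le M(w)&&\text{for all }w,\tag{B}\\
\E[u_i(w)\mid w_i]&\ge\E[u_i(r,w_{-i})\mid w_i]&&\text{for all $i$ and all $r<w_i$ in $W_i$},\tag{IC}\\
\E[u_i(w)\mid w_i]&\ge V_i(w_i)&&\text{for all $i$ and $w_i$}.\tag{IR}
\end{align}
Randomized contracts are covered by taking expected payoffs. As in KOS, only understatements are considered, and a refusal leads to the original equilibrium. Our positive results rely on the first convention. Our negative results remain true if overstatements must also be deterred.

We compare three expected profits:
\[
\Pi^C=\E\sum_i\pi_i,\qquad \Pi^*=\max_{\text{agreements }u}\E\sum_iu_i,\qquad \Pi^M=\E[M].
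\]
The choice $u=\pi$ is an agreement, since each type could have produced the output of any lower type. So $\Pi^*$ is the value of a feasible and bounded linear program, and $\Pi^C\le\Pi^*\le\Pi^M$. Collusion is \textbf{efficient} if $\Pi^*=\Pi^M$.

\section{Efficient Collusion}\label{s:pos}

Recall that $\mu$ is \emph{affiliated} if $\mu(w\vee w')\mu(w\wedge w')\ge\mu(w)\mu(w')$ for all $w,w'$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Independent distributions are affiliated.

\begin{Proposition}\label{p:pos}
For any $n$, collusion is efficient if (i) some producer's equilibrium output is nondecreasing in its availability, or (ii) $\mu$ is affiliated and has full support.
\end{Proposition}

In both cases one producer keeps the forgone profit $S$. In the second case it also pays a fee, due only when all its rivals report their highest state. A type that understates its wind pays this fee more often than the type it imitates.

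\begin{proof}
(i) Let $q_1$ be nondecreasing. Set $u_j=\pi_j$ for $j\ne1$, and $u_1=\pi_1+S=M-Q_{-1}P(Q)$. Then $u_1$ is nondecreasing in $w_1$ and is at least $\pi_1$, so all constraints hold.

(ii) Let $p(r)=\mu(\bar w_{-1}\mid w_1=r)>0$ and $s(r)=\E[S\mid w_1=r]$. Define
\[
\tau(w)=\1\{w_{-1}=\bar w_{-1}\}\,\frac{s(w_1)}{p(w_1)},\qquad u_1=\pi_1+S-\tau,\qquad u_2=\pi_2+\tau,
\]
and $u_j=\pi_j$ for $j>2$. The payoffs sum to $M$. Since $\tau$ is nonnegative and nondecreasing in $w_2$, the constraints of producer 2 hold. For a truthful producer 1, $S-\tau$ has conditional mean zero. For $r<w_1$, affiliation gives $\mu(z\mid w_1)\le\mu(z\mid r)\,p(w_1)/p(r)$ for every profile $z$ of the rivals. Hence
\[
\E[S(r,w_{-1})\mid w_1]\le\frac{p(w_1)}{p(r)}\,s(r)=\E[\tau(r,w_{-1})\mid w_1].
\]
An understatement thus raises neither the mean of $S-\tau$ nor the mean of $\pi_1$.
\end{proof}

Part (i) covers the two-state wind equilibria of KOS, with any number of wind producers. In a two-state duopoly, no restriction on the levels or their correlation is needed.

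\begin{Corollary}\label{c:two}
Under Assumption \ref{a:reg}, collusion is efficient whenever there are two producers and each has two wind states.
\end{Corollary}

\section{Collusion vs. the Number of Wind States}\label{s:states}

With three states, the producer with the most wind may produce less than one with moderate wind. Imitating a lower type can then earn it a larger quota. To deter this, the cartel must know whom to penalize, and in a duopoly there is always a lie that it cannot attribute.

Let $n=2$. Let $\sigma_1$ be the law of $w_1$ given $w_2=\bar w_2$, let $\sigma_2$ be the law of $w_2$ given $w_1=\bar w_1$, and let $\sigma=\sigma_1\otimes\sigma_2$. If type $\bar w_i$ reports a draw from $\sigma_i$, the reports have law $\sigma$, whether $i=1$ or $i=2$. Put
\[
\theta=\min_i\Pr\{w_i=\bar w_i\},\qquad \Delta=\E_\sigma[M]-V_1(\bar w_1)-V_2(\bar w_2).
\]

\begin{Lemma}\label{l:top}
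If $\kappa>1$ and $\theta\sigma\le\kappa\mu$ pointwise, then $(\kappa-1)(\Pi^M-\Pi^*)\ge\theta\Delta-\E[S]$.
\end{Lemma}

\begin{proof}
Take an optimal agreement, with interim payoffs $U_i$ and waste $B=M-u_1-u_2\ge0$. Averaging (IC) for type $\bar w_i$ over reports drawn from $\sigma_i$ gives $U_i(\bar w_i)\ge\E_\sigma[u_i]$. By (IR),
\[
\E[S]-\E[B]=\sum_i\E[U_i-V_i]\ge\theta\sum_i\big(U_i(\bar w_i)-V_i(\bar w_i)\big)\ge\theta\Delta-\theta\,\E_\sigma[B].
\]
Now use $\theta\,\E_\sigma[B]\le\kappa\E[B]$ and $\E[B]=\Pi^M-\Pi^*$.
\end{proof}

\begin{Proposition}\label{p:three}
Consider two producers with three wind states each.
\begin{itemize}
\item[(i)] For every strictly concave $P$ satisfying Assumption \ref{a:reg}, there are wind levels and a nonempty open set of distributions for which $\Pi^*<\Pi^M$.
\item[(ii)] For every $\delta>0$, there is a symmetric market satisfying Assumption \ref{a:reg} in which $\Pi^*-\Pi^C<\delta\,(\Pi^M-\Pi^C)$.
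\end{itemize}
\end{Proposition}

Corollary \ref{c:two} is therefore sharp in the number of states. In both examples the top type expects to meet the middle type, and earns less than half of the monopoly profit when it does. It can claim half by reporting the middle state. The middle type earns more than half in these meetings and will not give up the difference. In part (ii) the potential gain is itself small. Section \ref{s:half} gives examples with large losses.

With linear demand, the middle type in the first example earns exactly half in the limit, and the argument breaks down. A longer chain of imitations restores it.

\begin{Proposition}\label{p:linear}
Let $P(Q)=1-Q$. There is a symmetric duopoly with six wind states in which $\Pi^*<\Pi^M$.
\end{Proposition}

\section{Cartel Profit vs. Monopoly Profit}\label{s:half}

\paragraph{How much can a cartel always secure?}
Our guarantee does not need large bets between producers. Let $\Pi^\circ$ be the largest profit of an agreement that also satisfies
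\begin{equation}\label{e:floor}
u_i(w)\ge\min\{0,\pi_i(w)\}\qquad\text{for all $i$ and $w$}.
\end{equation}
Then $\Pi^C\le\Pi^\circ\le\Pi^*$. When prices are nonnegative, \eqref{e:floor} says that no member ever loses money.

\begin{Proposition}\label{p:half}
For two producers, any nonincreasing demand, any joint distribution and any pure equilibrium, $\Pi^*\ge\Pi^\circ\ge\frac12\Pi^M$.
\end{Proposition}

The proof rests on the following lemma, which holds for every $n$. Write $p_i=\max\{P(Q_{-i}),0\}$.

\begin{Lemma}\label{l:index}
There are functions $T_i:W_i\to(0,1]$ such that, for every producer $i$,
\begin{equation}\label{e:index}
\Pi^\circ\ \ge\ \E\Big[M-p_i\sum_{j:\,T_j(w_j)<T_i(w_i)}q_j\Big].
\end{equation}
\end{Lemma}

The index $T_i$ comes from the dual of the cartel's problem. The multipliers on (IC) describe a Markov chain that moves down through producer $i$'s types, and those on (IR) determine the rate at which it stops. The index is the expected time until it stops. The lemma credits producer $i$ with the whole monopoly profit, less a charge for those rivals whose chains are expected to stop sooner. In every state, some producer has no such rival.

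\begin{proof}[Proof of Proposition \ref{p:half}]
The integrand in \eqref{e:index} is nonnegative, because $p_iQ_{-i}\le M$. It equals $M$ for a producer with the smallest index. Summing over $i$ gives
\begin{equation}\label{e:n}
n\,\Pi^\circ\ge\Pi^M,
\end{equation}
which is the claim when $n=2$.
\end{proof}

\paragraph{Can one half be improved?}
For $\varepsilon>0$, let $P_\varepsilon$ equal $1$ on $[0,1]$, fall linearly to zero on $[1,1+\varepsilon]$, and equal zero afterwards. Let $P_0(Q)=\1\{Q\le1\}$. This is an inelastic unit load with a unit price cap.

\begin{Proposition}\label{p:tight}
For every $\delta>0$, there is a symmetric duopoly with demand $P_0$ and a pure equilibrium such that
\[
\Pi^*=\Pi^C<\big(\tfrac12+\delta\big)\Pi^M .
\]
There is also a symmetric duopoly with a continuous demand $P_\varepsilon$ and a strict equilibrium such that $\Pi^*<(\frac12+\delta)\Pi^M$.
\end{Proposition}

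The construction makes a one-step understatement look the same whoever commits it. Label each producer's wind levels, in increasing order, by $x_i\in\{0,\dots,J\}$. Write $|x|=\sum_ix_i$, and let $e_i$ be the $i$th unit vector. For $\rho\in(0,1)$, define the \textbf{ladder distribution} by
\[
\mu(x)\ \propto\ \rho^{\,J-|x|}\,\1\{|x|\le J\}.
\]

\begin{Lemma}\label{l:ladder}
Under the ladder distribution with any $n$, suppose $S(x)=0$ whenever $|x|=J$. Then
\[
(1-\rho)(\Pi^*-\Pi^C)\le\rho\sum_i\E\big[\1\{x_i\ge1\}\big(\pi_i(x)-\pi_i(x-e_i)\big)\big].
\]
\end{Lemma}

\begin{proof}
We have $\mu(x)=\rho\,\mu(x+e_i)$ whenever $|x|<J$. So for every function $f$ and every $i$,
\begin{align*}
\E\big[\1\{|x|=J\}f\big]&=\E[f]-\rho\,\E\big[\1\{x_i\ge1\}f(x-e_i)\big]\\
&=(1-\rho)\E[f]+\rho\,\E\big[\1\{x_i=0\}f\big]+\rho\,\E\big[\1\{x_i\ge1\}\big(f(x)-f(x-e_i)\big)\big].
\end{align*}
Take an optimal agreement, put $f=u_i-\pi_i$, and sum over $i$. The left side is at most zero by (B). On the right, the first terms sum to $(1-\rho)(\Pi^*-\Pi^C)$. The second terms are nonnegative by (IR). In the third terms, the contribution of $u_i$ is nonnegative by (IC).
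\end{proof}

\begin{proof}[Proof of Proposition \ref{p:tight}]
Fix an integer $k\ge1$ and $0\le\varepsilon\le1/(8k)$. Use demand $P_\varepsilon$ and the ladder distribution with $J=2k-1$. Let all wind levels be at least $1$, so that $M\equiv1$. Consider the strategy
\[
q(x_i)=1-\varepsilon\quad\text{if }x_i<k,\qquad\qquad q(x_i)=\varepsilon\quad\text{if }x_i\ge k.
\]

\emph{Equilibrium.} A type $x_i\ge k$ knows that its rival produces $1-\varepsilon$. An output $z\le\varepsilon$ earns $z$. For $\varepsilon>0$, an output $\varepsilon+s$ earns $\max\{\varepsilon-s^2/\varepsilon,0\}$. For $\varepsilon=0$, every output earns zero. So $\varepsilon$ is a best reply.

A type $x_i<k$ meets at most $2k$ rival types, of which the most likely is $J-x_i\ge k$. Its rival therefore produces $\varepsilon$ with probability $\beta\ge1/(2k)$. An output $z\le2\varepsilon$ earns at most $2\varepsilon$. A larger output earns $\beta zP_\varepsilon(z+\varepsilon)$. This is maximized at $z=1-\varepsilon$, where it equals $\beta(1-\varepsilon)>2\varepsilon$. The strategy is thus an equilibrium, and all best replies are unique when $\varepsilon>0$.

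\emph{Cournot profit.} The support has $k(2k+1)$ states. In $k^2$ of them both labels are below $k$, and the price is zero. In all the others, total output and price equal $1$. As $\rho\to1$ the distribution becomes uniform on its support, so
\[
\Pi^C\to\frac{k+1}{2k+1}.
\]
Note that $\Pi^C$ does not depend on $\varepsilon$.

\emph{Cartel profit.} When $|x|=J$, exactly one label is below $k$, so $S=0$ and Lemma \ref{l:ladder} applies. Moving down one step changes output only for type $k$, whose profit falls from $\varepsilon$ to zero. At most one producer has type $k$. Hence
\[
\Pi^*-\Pi^C\le\frac{\varepsilon}{1-\rho}.
\]
Choose $k$ large and then $\rho$ close to $1$, so that $\Pi^C<\frac12+\delta$. The first claim follows with $\varepsilon=0$, and the second with $\varepsilon>0$ small.
\end{proof}

Together, Propositions \ref{p:half} and \ref{p:tight} show that the worst-case ratio for a duopoly is exactly $1/2$, with or without the restriction \eqref{e:floor}.

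The example also bears on enforcement. KOS study an expected penalty $\gamma$ for each colluding firm, which adds $\gamma$ to the right side of (IR). Collusion then requires $n\gamma\le\Pi^*-\Pi^C$. With demand $P_0$, any positive penalty prevents collusion in our example, although a monopolist would nearly double industry profit.

Positive correlation does not rule the example out. Choose its wind levels in $[1,1+\eta]$, and add a calm state $(0,0)$ with probability $1/2$. The correlation between $w_1$ and $w_2$ tends to $1$ as $\eta\to0$. The original types keep their beliefs, so $\Pi^C$ and $\Pi^M$ are halved. Every agreement restricts to an agreement of the original market and earns at most zero in the calm state, so the conclusions persist. Affiliation in Proposition \ref{p:pos} therefore cannot be replaced by a high correlation coefficient.

\section{Multiple Wind Generators}\label{s:many}

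With linear demand and ample wind, $n$ Cournot competitors earn only $4n/(n+1)^2$ of the monopoly profit. The bound \eqref{e:n} leaves open the possibility that a large cartel does equally badly. With nonnegative prices, it does not.

\begin{Proposition}\label{p:many}
Let $n\ge2$.
\begin{itemize}
\item[(i)] If $P\ge0$, then for every distribution and every pure equilibrium,
\[
\Pi^*\ge\Pi^\circ\ge\max\Big\{\frac1n,\frac{n-1}{5n-2}\Big\}\Pi^M\ge\frac16\,\Pi^M.
\]
\item[(ii)] For every $\rho\in(0,1)$, there is a market with demand $P_0$, two wind states and a pure equilibrium such that $\Pi^*=\Pi^C=\frac{n}{n+\rho}\Pi^M$.
\end{itemize}
\end{Proposition}

The idea behind (i) is that the charges in \eqref{e:index} can be large for most producers only if output is very unequal and the exit of a small producer would leave a high price. A large producer could then obtain that price by halving its own output. In that case the Cournot profit is already substantial.

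\section{Conclusion}\label{s:end}

Whether wind producers can act as a monopolist depends on the form of the dependence between their sites. When wind can be concealed but not overstated, they can do so under affiliation with full support. Under general dependence, three wind states can prevent it. A duopoly can lose almost half of the monopoly profit, and never more than half.

Two constants remain open. For $n\ge3$, the bounds of Proposition \ref{p:many} do not meet. For a duopoly restricted to Assumption \ref{a:reg}, we have shown only that the worst-case ratio $\Pi^*/\Pi^M$ is at least $1/2$ and less than $1$.

\begin{thebibliography}{99}\small

\bibitem[Bergemann et al.(2026)]{BCWWX} Bergemann, D., Y. Cai, K. Wang, J. Wu, R. Xu. 2026. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.

\bibitem[Cai et al.(2016)]{CDW} Cai, Y., N. Devanur, S. M. Weinberg. 2016. A duality based unified approach to Bayesian mechanism design. \emph{Proceedings of STOC}.

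\bibitem[Cramton and Palfrey(1990)]{CP} Cramton, P., T. Palfrey. 1990. Cartel enforcement with uncertainty about costs. \emph{International Economic Review} 31.

\bibitem[Cr\'emer and McLean(1988)]{CM} Cr\'emer, J., R. McLean. 1988. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56.

\bibitem[Einy et al.(2010)]{Einy} Einy, E., O. Haimanko, D. Moreno, B. Shitovitz. 2010. On the existence of Bayesian Cournot equilibrium. \emph{Games and Economic Behavior} 68.

\bibitem[Fabra and Llobet(2023)]{FL} Fabra, N., G. Llobet. 2023. Auctions with privately known capacities: Understanding competition among renewables. \emph{Economic Journal} 133.

\bibitem[Green and Laffont(1986)]{GL} Green, J., J.-J. Laffont. 1986. Partially verifiable information and mechanism design. \emph{Review of Economic Studies} 53.

\bibitem[Kakhbod et al.(2021)]{KOS} Kakhbod, A., A. Ozdaglar, I. Schneider. 2021. Selling wind. \emph{The Energy Journal} 42(1). arXiv:1812.11420, December 2018.

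\bibitem[Kihlstrom and Vives(1992)]{KV} Kihlstrom, R., X. Vives. 1992. Collusion by asymmetrically informed firms. \emph{Journal of Economics and Management Strategy} 1.

\bibitem[Kosenok and Severinov(2008)]{KS} Kosenok, G., S. Severinov. 2008. Individually rational, budget-balanced mechanisms and allocation of surplus. \emph{Journal of Economic Theory} 140.

\bibitem[Liu et al.(2026)]{LQRW} Liu, Z., Y. Qin, Z. Ren, Z. Wang. 2026. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849.

\bibitem[Myerson(1984)]{Myerson} Myerson, R. 1984. Two-person bargaining problems with incomplete information. \emph{Econometrica} 52.

\bibitem[Richter(2013)]{Richter} Richter, J. 2013. Incomplete information in Cournot oligopoly: The case of unknown production capacities. EWI Working Paper 13/01.

\bibitem[Roberts(1985)]{Roberts} Roberts, K. 1985. Cartel behaviour and adverse selection. \emph{Journal of Industrial Economics} 33.

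\end{thebibliography}

\appendix
\section{Omitted Proofs}

\begin{proof}[\bf Proof of Lemma \ref{l:unique}]
Let $h(x,y)=P(x+y)+xP'(x+y)$ be marginal profit at own output $x$ and rival output $y$. Assumption \ref{a:reg} implies that $h$ is decreasing in $y$, and that for nonnegative arguments
\begin{equation}\label{e:h}
x>x'\ \text{ and }\ x+y\ge x'+y'\quad\Longrightarrow\quad h(x,y)<h(x',y').
\end{equation}
In particular, profit is strictly concave in own output. Best replies are unique and continuous, so all equilibria are pure, and one exists by Brouwer's theorem.

Suppose $q\ne q'$ are equilibria, and choose a producer and type at which they differ most. After relabeling, $q_1(w_1)-q_1'(w_1)>0$ is this largest difference. Against every rival type, total output is then at least as large under $q$ as under $q'$. By \eqref{e:h}, this type's expected marginal profit is strictly smaller under $q$. But it is nonnegative under $q$, because $q_1(w_1)>0$, and nonpositive under $q'$, because $q_1'(w_1)<w_1$. This is a contradiction.

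Finally, if distributions converge to one with positive marginals, every limit point of their equilibria is an equilibrium of the limit. Uniqueness and compactness give continuity.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:two}]
Let $W_i=\{L_i,H_i\}$ with $L_i<H_i$. By Proposition \ref{p:pos}(i), it suffices to rule out $d_i:=q_i(L_i)-q_i(H_i)>0$ for both producers. Suppose $d_1\ge d_2>0$. Type $L_1$ produces a positive amount, and $q_2(H_2)$ is the rival's smaller output, so $h(q_1(L_1),q_2(H_2))\ge0$. Type $H_1$ produces below capacity, and $q_2(L_2)$ is the rival's larger output, so $h(q_1(H_1),q_2(L_2))\le0$. Since $d_1\ge d_2$, these inequalities contradict \eqref{e:h}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:three}]
\emph{Part (i).} Let $q_M>0$ be the unique maximizer of $R$. Take levels $0<a<b$ with $a=q_M$. Give weight $K$ to each of $(0,a)$ and $(a,0)$, give weight $1$ to each of $(a,b)$ and $(b,a)$, and normalize. The unique equilibrium is symmetric. Write $x_K=q(a)$ and $y_K=q(b)$. Type $a$ does not gain by producing $q_M$, so
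\[
0\le K\big(R(q_M)-R(x_K)\big)\le x_KP(x_K+y_K)-q_MP(q_M+y_K).
\]
The right side is bounded, so $x_K\to q_M$ as $K\to\infty$. The right side then tends to zero, and hence so does the middle expression.

Also $y_K\to y$, the best reply to $q_M$. It is interior because $h(0,q_M)>0>h(q_M,q_M)$. The first-order condition and strict concavity give
\begin{equation}\label{e:conc}
P(q_M+y)=-yP'(q_M+y)>P(q_M)-P(q_M+y).
\end{equation}

Here $\sigma$ is the point mass at $(a,a)$, and $\theta=1/(2K+2)$. Therefore
\begin{align*}
\frac{\theta\Delta-\E[S]}{\theta}&=R(q_M)-2y_KP(x_K+y_K)-2\big(R(q_M)-R(x_K+y_K)\big)\\
&\qquad-2K\big(R(q_M)-R(x_K)\big)\\
&\longrightarrow\ q_M\big(2P(q_M+y)-P(q_M)\big),
\end{align*}
which is positive by \eqref{e:conc}. Fix $K$ with $\theta\Delta>\E[S]$. By Lemma \ref{l:unique}, this inequality holds for all nearby distributions. Those with full support form a nonempty open set, and for each of them Lemma \ref{l:top} applies with some finite $\kappa$.

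\medskip
\emph{Part (ii).} Let $0<\varepsilon<1/10$. Set $P(Q)=3+\varepsilon-Q$ for $Q\ge2+\varepsilon$. Let $P'=-\varepsilon^2$ on $[0,2+\varepsilon-\varepsilon^2]$, and let $P'$ decrease smoothly to $-1$ on the remaining interval. Then Assumption \ref{a:reg} holds, and $1\le P\le1+4\varepsilon^2$ on $[0,2+\varepsilon]$. Revenue decreases beyond $2+\varepsilon$, so $M\le2+\varepsilon+9\varepsilon^2$ in every state.

Take levels $c=1-\varepsilon^2$, $a=1+\varepsilon$ and $b=1+2\varepsilon$, with
\[
\mu(a,b)=\mu(b,a)=\tfrac27,\qquad\mu(a,c)=\mu(c,a)=\mu(a,a)=\tfrac17.
\]
The equilibrium is $q(c)=c$, $q(a)=a$ and $q(b)=1$. Indeed, types $b$ and $c$ meet only type $a$, and $h(1,a)=0<h(c,a)$. The expected marginal profit of type $a$ at capacity is a positive multiple of
\[
h(a,c)+2h(a,1)+h(a,a)\ge(1-2\varepsilon^2)-2\varepsilon-2\varepsilon>0.
\]

Industry profit is $2+\varepsilon$ at $(a,b)$, at least $2+\varepsilon-\varepsilon^2$ at $(a,c)$, and $2-2\varepsilon^2$ at $(a,a)$. Since $M(a,a)\ge2+\varepsilon$, we get
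\[
\Pi^M-\Pi^C=\E[S]=\varepsilon/7+O(\varepsilon^2).
\]
In Lemma \ref{l:top}, $\sigma$ is the point mass at $(a,a)$ and $\theta=2/7$, so we may take $\kappa=2$. As $V_i(b)=1$, we have $\Delta\ge\varepsilon$. Thus $\Pi^M-\Pi^*\ge2\varepsilon/7-\E[S]$, and
\[
\Pi^*-\Pi^C\le2\,\E[S]-2\varepsilon/7=O(\varepsilon^2).
\]
The claim follows for small $\varepsilon$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:linear}]
Label six increasing wind levels $0,\dots,5$. Level $0$ is zero and the others are at least $1/2$. Thus $M=1/4$ except at $(0,0)$. For $K>0$, define matrices indexed by these labels:
\[
N=\begin{pmatrix}0&K&K&0&0&0\\K&0&0&0&0&1\\K&0&0&0&2&0\\0&0&0&0&2&0\\0&0&2&2&0&0\\0&1&0&0&0&0\end{pmatrix},\qquad
A=\begin{pmatrix}1&0&0&0&0&0\\0&2&0&0&0&0\\0&-1&1&0&0&0\\0&0&0&1&0&0\\0&0&-\frac12&-\frac12&1&0\\0&0&0&0&-2&2\end{pmatrix}.
\]
The row sums of $A$ are $\nu=(1,2,0,1,0,0)$, and
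\[
G:=A^{\top}N=\begin{pmatrix}0&K&K&0&0&0\\K&0&0&0&-2&2\\K&0&-1&-1&2&0\\0&0&-1&-1&2&0\\0&-2&2&2&0&0\\0&2&0&0&0&0\end{pmatrix}
\]
is symmetric. For $t\ge0$, let $\mu$ be proportional to $N_t=N+t(A^\top)^{-1}N$.

The matrix $A$ is triangular, with positive diagonal and nonpositive entries elsewhere. Hence $A^{-1}$ is nonnegative, and it is positive wherever $A$ is nonzero. Since $A^\top N=NA$, the matrix $N_t$ is symmetric and nonnegative, and
\[
A^\top N_t=N_tA=G+tN.
\]
For $t>0$, every nonzero entry of $G+tN$ lies in the support of $N_t$. The unique equilibrium is symmetric; let $V^t$ denote its interim profits.

\emph{A necessary condition.} For any agreement and any type $x$ of producer 1, (IC) and (IR) give
\[
\sum_rA(x,r)\,\E[u_1(r,w_2)\mid x]\ge\nu(x)V^t(x).
\]
Multiply by $\sum_yN_t(x,y)$ and sum over $x$. The left side becomes $\sum_{r,y}(A^\top N_t)(r,y)\,u_1(r,y)$. For producer 2, the same calculation weights $u_2$ by $N_tA$, which is the same matrix. If $t>0$ and collusion is efficient, an optimal agreement has $u_1+u_2=M$ wherever this matrix is nonzero. Adding the two inequalities then gives
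\begin{equation}\label{e:cert}
\sum_{x,y}(G+tN)(x,y)\,M(x,y)\ \ge\ 2\sum_{x,y}N_t(x,y)\,\nu(x)V^t(x).
\end{equation}

\emph{The condition fails.} At $t=0$ the left side of \eqref{e:cert} is $(4K+4)/4=K+1$. Type $0$ produces nothing. Every other type is unconstrained, produces $q_x=(1-\E[\text{rival output}\mid x])/2$, and earns $q_x^2$. For types $1$ and $5$,
\[
2q_1=1-\frac{q_5}{K+1},\quad 2q_5=1-q_1,\qquad\text{so}\qquad 2q_1=1-\frac1{4K+3}.
\]
For the remaining types,
\[
2q_2=1-\frac{2q_4}{K+2},\qquad2q_3=1-q_4,\qquad2q_4=1-\frac{q_2+q_3}2,
\]
so $(q_2,q_3,q_4)\to(\frac12,\frac5{14},\frac27)$ as $K\to\infty$. The right side of \eqref{e:cert} at $t=0$ is therefore
\[
4(K+1)q_1^2+4q_3^2=K+1-\frac12+\frac{25}{49}+o(1)=K+1+\frac1{98}+o(1).
\]
Fix $K$ so large that this exceeds $K+1$. By Lemma \ref{l:unique}, \eqref{e:cert} also fails for small $t>0$. For such $t$, collusion is not efficient.
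\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:index}]
\emph{Step 1: duality.} Let $X$ be the polytope of payoff rules satisfying (B) and \eqref{e:floor}. The value $\Pi^\circ$ maximizes $\E\sum_iu_i$ over $X$ subject to (IC) and (IR), and $u=\pi$ is feasible. By linear programming duality, there are nonnegative multipliers on (IC) and (IR) for which the maximum of the Lagrangian over $X$ is $\Pi^\circ$. Write them as $\Pr\{w_i\}\lambda_i(w_i,r)$ and $\Pr\{w_i\}(\nu_i(w_i)-1)$, so that $\lambda_i\ge0$ and $\nu_i\ge1$. Define
\[
(\A_if)(w)=\nu_i(w_i)f(w)+\sum_{r<w_i}\lambda_i(w_i,r)\big(f(w)-f(r,w_{-i})\big).
\]
Then
\begin{equation}\label{e:lag}
\Pi^\circ\ge\sum_j\E\big[\A_ju_j-(\nu_j-1)\pi_j\big]\qquad\text{for every }u\in X.
\end{equation}
Expanding the definition gives the product rule
\begin{equation}\label{e:prod}
\A_i(fg)(w)=f(w)\,\A_ig(w)+\sum_{r<w_i}\lambda_i(w_i,r)\,g(r,w_{-i})\big(f(w)-f(r,w_{-i})\big).
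\end{equation}

\emph{Step 2: the index.} Starting from the lowest type, define
\[
T_i(w_i)=\frac{1+\sum_{r<w_i}\lambda_i(w_i,r)T_i(r)}{\nu_i(w_i)+\sum_{r<w_i}\lambda_i(w_i,r)}.
\]
By induction $0<T_i\le1$, and by construction $\A_iT_i=1$. For any $t>0$ that does not depend on $w_i$,
\begin{equation}\label{e:min}
\A_i\min\{T_i,t\}\ge\1\{T_i\le t\}.
\end{equation}
Indeed, if $T_i(w_i)\le t$, truncation only lowers the values that are subtracted, so the left side is at least $\A_iT_i=1$. Otherwise every term on the left is nonnegative.

\emph{Step 3: paying for participation.} Apply \eqref{e:prod} for producer $j$ with $f=\pi_j$ and $g=1-T_j$. Here $\A_jg=\nu_j-1$, and $g\ge0$ depends only on $w_j$. Since $\pi$ satisfies (IC),
\[
\E\big[\A_j\big((1-T_j)\pi_j\big)\big]\ge\E[(\nu_j-1)\pi_j].
\]
Fix $i$, and suppose a function $Y$ satisfies
\begin{equation}\label{e:Y}
0\le Y\le M-\sum_j(1-T_j)\pi_j.
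\end{equation}
Then $u_j=(1-T_j)\pi_j+\1\{j=i\}Y$ defines an element of $X$, and \eqref{e:lag} gives $\Pi^\circ\ge\E[\A_iY]$.

\emph{Step 4: the choice of $Y$.} Take
\[
Y=(M-p_iQ_{-i})\,T_i+\sum_{j\ne i}p_iq_j\min\{T_i,T_j\}.
\]
This is nonnegative because $p_iQ_{-i}\le M$. Write $z^+=\max\{z,0\}$. Since $P$ is nonincreasing, $\pi_j^+\le p_iq_j$. Also $\sum_j\pi_j^+=R(Q)^+\le M$. Hence
\begin{align*}
Y=MT_i-\sum_jp_iq_j(T_i-T_j)^+&\le MT_i-\sum_j\pi_j^+(T_i-T_j)\\
&=\Big(M-\sum_j\pi_j^+\Big)T_i+\sum_j\pi_j^+T_j\ \le\ M-\sum_j(1-T_j)\pi_j^+,
\end{align*}
which implies \eqref{e:Y}.

The function $M-p_iQ_{-i}$ is nondecreasing in $w_i$. For $j\ne i$, neither $p_iq_j$ nor $T_j$ depends on $w_i$. Applying \eqref{e:prod} to the first term of $Y$ and \eqref{e:min} to the others,
\[
\A_iY\ge M-p_iQ_{-i}+\sum_{j\ne i}p_iq_j\1\{T_i\le T_j\}=M-p_i\sum_{j:\,T_j<T_i}q_j.
\]
Taking expectations and using Step 3 proves \eqref{e:index}.
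\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:many}]
\emph{Part (i).} Let $D=\sum_jq_jP(Q-q_j/2)$. No producer gains by halving its output, so
\begin{equation}\label{e:D}
\E[D]\le2\Pi^C\le2\Pi^\circ.
\end{equation}
Fix a state with $Q>0$. Using the indices of Lemma \ref{l:index}, write
\[
\sum_{j:\,T_j<T_i}q_j=F_i+Z_i,\qquad\text{where}\qquad F_i=\frac13\sum_{j:\,T_j<T_i,\ q_j\ge2q_i}q_j.
\]
If $q_j\ge2q_i$, then $p_i=P(Q-q_i)\le P(Q-q_j/2)$. Since $P\ge0$, it follows that $\sum_ip_iF_i\le(n-1)D/3$.

A producer $j$ with $T_j<T_i$ contributes $\frac23q_j$ to $Z_i$ if $q_j\ge2q_i$, and $q_j$ otherwise. Either way the contribution is at most $\frac23(q_i+q_j)$. Each unordered pair occurs at most once, so $\sum_iZ_i\le\frac23(n-1)Q$. Since $0\le Z_i\le Q_{-i}$ and $p_iQ_{-i}\le M$,
\[
p_iZ_i\le M\,\frac{Z_i}{Q_{-i}}\le M\,\frac{Z_i+q_i}{Q},
\]
where the middle term is read as zero if $Q_{-i}=0$. Summing over $i$ gives
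\[
\sum_ip_i\sum_{j:\,T_j<T_i}q_j\le\frac{2n+1}3\,M+\frac{n-1}3\,D.
\]
This also holds when $Q=0$. Sum \eqref{e:index} over $i$ and use \eqref{e:D} to obtain
\[
n\,\Pi^\circ\ge\frac{n-1}3\big(\Pi^M-2\Pi^\circ\big),\qquad\text{that is,}\qquad\Pi^\circ\ge\frac{n-1}{5n-2}\,\Pi^M.
\]
The last fraction is at least $1/6$ for $n\ge4$. Together with \eqref{e:n}, this proves (i).

\medskip
\emph{Part (ii).} Use demand $P_0$ and the ladder distribution with $J=1$. Let both wind levels be at least $1$, so $M\equiv1$. Let type $0$ produce $1/(n-1)$ and let type $1$ produce nothing.

Type $1$ knows that its rivals produce $1$ in total, so every output earns zero. Type $0$ faces rival output $1-1/(n-1)$ with positive probability, and rival output $1$ otherwise. Its best reply is $1/(n-1)$. The strategy is thus an equilibrium.

Industry profit is $1$ in each of the $n$ states with $|x|=1$, and zero at $x=0$. Hence $\Pi^C=n/(n+\rho)$. Type $1$ earns zero whether or not it imitates type $0$, so Lemma \ref{l:ladder} gives $\Pi^*=\Pi^C$.
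\end{proof}

\end{document}
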